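# A sharp distribution-free Kolmogorov–Smirnov bound for renewal point processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A Kolmogorov–Smirnov divergence compares point processes through the joint distribution of their spike times, and it has no free parameter. However, for $n$ spikes and $N$ trials the general error bound is $\sqrt{n/N}$, which requires more trials than spikes. In this paper, we show that for every renewal process the expected error is at most a universal constant times $(\log n\log\log n/N)^{1/3}$, for $n\ge3$. The interval distribution is arbitrary. We also determine the exact worst-case order for all $n$ and $N$. The proof rests on a distribution-free bound for the probability that each of $k$ random walks is in the lead at some time. As an application, we give a two-sample test that is valid for all point processes. If one of the two processes is renewal with large mean count $\lambda$, it detects a fixed divergence from $O(\log\lambda\log\log\lambda)$ trials. For a small fixed divergence, no test improves this order in the worst case.

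## 1 Introduction

A neural recording often contains many spikes per trial but few trials. Seth et al. [1] proposed to compare such recordings by a Kolmogorov–Smirnov (K-S) divergence, which groups the spike trains by count and compares the cumulative distribution functions (CDFs) of the spike times within each group. They observed that the groups are hard to fill when the count is variable. They asked for methods in which trains of different counts are compared with each other, and for the rate of convergence and small sample power of cumulative based divergences.

The grouping is easy to remove, but the dimension remains. The empirical CDF of $N$ observations in $\mathbb R^n$ has expected uniform error $O(\sqrt{n/N})$, and for $N\ge n$ this order is attained by independent continuous coordinates [2, 3]. This suggests that a K-S divergence is of no use for long spike trains.

In this paper, we show that the renewal property alone removes this obstacle. Put
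$$\Lambda(x)=\log(e+x)\,\log\log(e^e+x).$$
We prove that the largest expected uniform error of the empirical CDF of the first $n$ spike times, over all renewal processes, is within universal constant factors of
$$r(n,N)=\min\left\{1,\ \left(\frac{\Lambda(n/N^{2/3})}{N}\right)^{1/3},\ \frac{n^{1/4}}{N^{1/2}}\right\}.\tag{1}$$
Thus a fixed accuracy needs $O(\log n\log\log n)$ trials. No density, moment or tail condition is imposed on the intervals, and their distribution may depend on $n$ and $N$. The upper bound holds for every real random walk.

The closest earlier work we know is that of Kuelbs and Zinn [4]. They obtain consistency and rates for the empirical probability that a smoothed process stays below a boundary, under compactness or entropy conditions on the family of boundaries. Here every boundary is allowed. Since the step distribution is also arbitrary, Brownian approximation is unavailable. We instead exchange blocks of steps to show that a large group of walks is very unlikely to consist entirely of leaders.

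Section 2 introduces the model and section 3 the divergence. In section 4 we prove the inequality for leaders, and in section 5 we derive (1). In section 6 we find the number of trials needed for hypothesis testing. Section 7 discusses related approaches and limitations.

## 2 Basic renewal process

Let $\Omega=\bigcup_{j\ge0}\Omega_j$ be the space of finite spike trains, where $\Omega_j$ consists of the trains with $j$ spikes. We write $T_1\le T_2\le\cdots$ for the spike times, with $T_i=\infty$ when there is no $i$-th spike. A point process is a probability measure on $\Omega$.

A *random walk* is a real sequence $S_t=S_1+\xi_2+\cdots+\xi_t$. The steps $\xi_t$ are independent and identically distributed, and $S_1$ is independent of them with an arbitrary law. A point process is *renewal* if $T_i=\varphi(S_i)$ for a random walk with nonnegative steps and a deterministic nondecreasing map $\varphi:\mathbb R\to(-\infty,\infty]$. The map $\varphi$ ends the recording by taking the value $\infty$, and it may also rescale time. The class therefore contains stationary renewal processes, inhomogeneous Poisson processes, and the inhomogeneous gamma and inverse Gaussian models of [5].

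Throughout, $C$ and $c$ are positive constants that may change from line to line. They are universal unless stated otherwise. The function $\Lambda\ge1$ is increasing, and
$$\Lambda(xy)\le\Lambda(x)(1+\log y)^2\le\Lambda(x)y^2\qquad(y\ge1).\tag{2}$$
We also use $\psi(v)=v\sqrt{\log(e/v)}$, which is increasing and concave on $[0,1]$, with $\psi(0)=0$.

## 3 Unstratified K-S divergence

The divergence of [1] is
$$d_{KS}(P,Q)=\sum_{j\ge0}\ \sup_{t\in\mathbb R^j}\big|(P-Q)(\Omega_j\cap\{T_1\le t_1,\dots,T_j\le t_j\})\big|.$$
Let $\hat P$ be the empirical measure of $N$ independent trials. The strata that receive no trial already give $d_{KS}(\hat P,P)\ge1-N\max_jP(\Omega_j)$. For a Poisson process with mean count $\lambda$, this exceeds $1/2$ until $N$ is of order $\sqrt\lambda$.

We therefore use one supremum for all counts. For $t\in(-\infty,\infty]^{\mathbb N}$ let $A_t=\{T_i\le t_i\text{ for all }i\}$, and define
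$$d(P,Q)=\sup_t|P(A_t)-Q(A_t)|.\tag{3}$$
The event $A_t$ says that the cumulative spike count stays on or above a given staircase. By monotone limits, it suffices to use sequences with finitely many finite entries, all rational. Hence the estimator $d(\hat P,\hat Q)$ is measurable.

**Theorem 1** ($d$ is a divergence). *For all point processes, $0\le d(P,Q)\le d_{KS}(P,Q)$, and $d(P,Q)=0$ if and only if $P=Q$.*

*Proof.* Each set $A_t\cap\Omega_j$ is empty or an increasing limit of the sets in the $j$-th term of $d_{KS}$. Summing over $j$ gives the inequality. The events $A_t$ are closed under intersection and generate the $\sigma$-algebra, so they determine a probability measure. $\square$

## 4 Leaders among random walks

Among $k$ vectors in $\mathbb R^n$, a *leader* is one that strictly exceeds all the others in some coordinate. Let $p_k$ be the probability that $k$ independent copies of $(S_1,\dots,S_n)$ are all leaders. We have $p_0=p_1=1$, and $p_k=0$ for $k>n$.

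To bound $p_k$ we divide time into cells. We show that a walk which crosses a staircase boundary usually lies above it throughout some cell. The proof contains a local form of the Kolmogorov–Rogozin inequality [6]. The way the factor $\psi$ is obtained and summed follows Kane's argument for intersections of halfspaces [7].

**Lemma 1** (One time scale). *For every step law and integer $h\ge1$ there is a drift $c_h$ with the following property. Let $Y$ be a walk with steps distributed as $\xi-c_h$, started at a fixed point at time $0$. Let $I_1,\dots,I_{J+1}$ be the consecutive cells of $h$ times that follow time $Mh$, where $M\ge1$. Given real $f_1,\dots,f_J$, put*
$$B^+=\{\max_{I_j}Y>f_j\text{ for some }j\le J\},\qquad B^-=\{\min_{I_j}Y>f_j\text{ for some }j\le J\}.$$
*There is an event $V\supset B^+$, defined through the positions on $I_1\cup\dots\cup I_{J+1}$ by a rule that does not involve the starting point, such that*
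$$\Pr(V\setminus B^-)\le C\psi(\Pr(V))/\sqrt M.$$

*Proof.* **Centering.** Let $\Sigma_b$ be the partial sums of a block of $h$ steps, and let $m_b$ be a median of $\Sigma_b$, with $m_0=0$. Put $R^0=\max_{b\le h}|\Sigma_b-m_b|$. Let $D$ be the difference of two independent copies of $\Sigma_h$, and put $q(s)=\Pr(D\ge s)$. Lévy's symmetrization and maximal inequalities, applied to each tail, give
$$\Pr(R^0\ge s)\le8q(s)\qquad(s>0).\tag{4}$$
Let $\rho_0=\inf\{s\ge0:\Pr(D>s)\le1/32\}$. Then $\Pr(R^0\le\rho_0)\ge3/4$, and $q(\rho_0)\ge1/32$.

For $b+b'\le h$, the variable $\Sigma_{b+b'}-\Sigma_b$ has median $m_{b'}$ and lies within $2\rho_0$ of $m_{b+b'}-m_b$ with probability at least $3/4$. Set $c_h=m_h/h$ and $e_b=m_b-bc_h$. It follows that
$$e_0=e_h=0,\qquad|e_{b+b'}-e_b-e_{b'}|\le2\rho_0.$$
Let $e^*=\max_b|e_b|$ be attained at $b$. If $b\le h/2$, then $e^*\ge|e_{2b}|\ge2e^*-2\rho_0$. Otherwise $|e_{h-b}|\ge e^*-2\rho_0$, so $e^*\ge|e_{2(h-b)}|\ge2e^*-6\rho_0$. In both cases $e^*\le6\rho_0$.

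From now on $c_h$ is subtracted from every step. This leaves $D$ and $R^0$ unchanged, and a block sum now has median zero. With $R=\max_{b\le h}|\Sigma_b|$ and $\rho=7\rho_0$, we have
$$R\le R^0+6\rho_0,\qquad\Pr(R\le\rho)\ge3/4.$$

**Decomposition.** Define
$$Z=\max_{j\le J}\Big(\min_{I_{j+1}}Y-f_j\Big),\qquad V=B^+\cup\{Z>-4\rho\}.$$
Notice that $Z$ compares $f_j$ with the *next* cell. Put $v=\Pr(V)$, $\beta=\log(e/v)$ and $\delta=\psi(v)/\sqrt M$. We may assume $v>0$ and $M\ge\beta$, since otherwise $v\le\delta$. As $B^-\subset V$,
$$\Pr(V\setminus B^-)=\Pr(-4\rho<Z\le0)+\Pr(B^+,Z\le-4\rho)+\big[\Pr(Z>0)-\Pr(B^-)\big].\tag{5}$$
We bound each term by $C\delta$.

**First term.** Let $X_1,\dots,X_M$ be the sums of the first $M$ blocks. Then $Z$ equals $X_1+\dots+X_M$ plus a variable independent of these sums. Take independent copies $X_i'$, and put $D_i=X_i-X_i'$. Exchanging $X_i$ and $X_i'$ shows that, for $s>0$,
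$$\mathbb E\big[1_{Z>y}(1_{D_i\ge s}-1_{D_i\le-s})\big]=\Pr(Z>y\ge Z-D_i,\ D_i\ge s).\tag{6}$$
Suppose that $W$ is a sum of independent centered variables bounded by $1$, with $\operatorname{Var}W\le\mu$ and $\mu\ge\beta$. Integrating Bernstein's inequality above the level $C\sqrt{\mu\beta}$ gives
$$\mathbb E[|W|1_V]\le Cv\sqrt{\mu\beta}.\tag{7}$$

Fix $y\ge-4\rho$, so that $\{Z>y\}\subset V$. Let $E=\{y<Z\le y+s\}$, $W_\pm=\#\{i:\pm D_i\ge s\}$ and $\mu=Mq(s)=\mathbb EW_\pm$. By (6), $\mathbb E[1_EW_+]\le\mathbb E[1_{Z>y}(W_+-W_-)]$. Hence
$$\mu\Pr(E)\le\mathbb E\big[1_V(2|W_+-\mu|+|W_--\mu|)\big].$$
Using (7) if $\mu\ge\beta$, and $\Pr(E)\le v$ otherwise, we obtain
$$\Pr(y<Z\le y+s)\le C\delta/\sqrt{q(s)}.\tag{8}$$
In particular $\Pr(y<Z\le y+\rho_0)\le C\delta$, which is trivial if $\rho_0=0$. Adding 28 such intervals bounds the first term of (5).

**Second term.** Let $\bar G(s)=\Pr(R^0\ge s)$. Since $\Pr(\bar G(R^0)\le z)\le z$, we have $\mathbb E\,\bar G(R^0)^{-1/2}\le2$. Take a block independent of $Z$, and apply (4) and (8) conditionally on its value of $R^0$. Adding six intervals of length $\rho_0$ gives
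$$\Pr(y<Z\le y+R)\le C\delta\qquad(y\ge-4\rho).\tag{9}$$

Now take $2h$ extra steps, independent of the walk, and let $R_1,R_2$ be the values of $R$ for their two halves. On $B^+$, let $\tau$ be the first time at which $Y$ exceeds the level of the current cell, and say $\tau\in I_j$. Exchange the $2h$ steps after $\tau$ with the extra steps. Off $B^+$, do nothing. Since $\tau$ is a stopping time, this preserves the joint law of the walk and the extra steps. Tildes denote quantities after the exchange.

Suppose that $B^+$ occurs, $Z\le-4\rho$, and $R_1,R_2\le\rho$. The cell $I_{j+1}$ lies in $(\tau,\tau+2h]$, so on it $\tilde Y\ge Y_\tau-2\rho>f_j-2\rho$. Moreover, $\tilde Y_t-Y_t\le2\rho+\tilde R_1+\tilde R_2$ for all $t$. Therefore
$$-2\rho<\tilde Z\le-2\rho+\tilde R_1+\tilde R_2.$$
It follows that
$$\tfrac9{16}\Pr(B^+,Z\le-4\rho)\le\Pr(-2\rho<Z\le-2\rho+R_1+R_2)\le C\delta,$$
where (9) is used twice, the second time conditionally on $R_1$.

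**Third term.** Deleting the first block moves every cell back by one place. Hence $\Pr(B^-)=\Pr(Z-X_1>0)$. Using $\Pr(X_1'\le0)\ge1/2$, then (6) with $s\downarrow0$ and the symmetry between blocks, and finally (7), we get
$$\begin{aligned}\Pr(Z>0)-\Pr(B^-)&\le\Pr(Z>0\ge Z-X_1)\le2\Pr(Z>0\ge Z-D_1)\\&=\frac2M\,\mathbb E\Big[1_{Z>0}\sum_{i\le M}\operatorname{sign}D_i\Big]\le C\delta.\qquad\square\end{aligned}$$

We now combine time scales. Fix integers $M,L\ge1$. Make each time $1,\dots,2M$ a cell with drift zero. For $1\le\ell\le L$, divide the window $(2^\ell M,2^{\ell+1}M]$ into $2M$ cells of length $h=2^{\ell-1}$, with drift $c_h$. There are at most $4ML$ cells. For a cell $I$ with drift $c_I$, put
$$S_I^-=\min_{t\in I}(S_t-c_It),\qquad S_I^+=\max_{t\in I}(S_t-c_It).$$

**Lemma 2** (All time scales). *For every random walk and all real levels $(f_I)$, the event*
$$\Gamma(f)=\{S_I^-\le f_I\text{ for all }I,\ \ S_I^+>f_I\text{ for some }I\}$$
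*has probability at most $C\sqrt{\log(eL)/M}$.*

*Proof.* Apply Lemma 1 to window $\ell$, conditionally on the walk up to time $2^{\ell-1}M$. Exactly $M$ blocks separate that time from the window. Call the resulting events $V_\ell$ and $B^-_\ell$.

Let $O_\ell$ be the event that none of $V_1,\dots,V_{\ell-3}$ occurs. It is determined by time $2^{\ell-1}M$. Put $v_\ell=\Pr(O_\ell\cap V_\ell)$. At most three of the events $O_\ell\cap V_\ell$ can occur together, so $\sum v_\ell\le3$.

On $\Gamma(f)$, some $V_\ell$ occurs and no $B_\ell^-$ does. Considering the first such $\ell$, and using Lemma 1 and Jensen's inequality, we find
$$\Pr(\Gamma(f))\le\sum_\ell\Pr\big(O_\ell\cap(V_\ell\setminus B_\ell^-)\big)\le\frac C{\sqrt M}\sum_\ell\psi(v_\ell).$$
Finally, $\psi(v)\le(v+1/L)\sqrt{\log(eL)}$, so the last sum is at most $4\sqrt{\log(eL)}$. $\square$

**Theorem 2** (Universal bound for leaders). *For every random walk and all $n,k\ge1$,*
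$$p_k\le\left(\frac{C\Lambda(n/k)}k\right)^{k/2}.$$

*Proof.* Put $\gamma_k=C_0\sqrt{\Lambda(n/k)/k}$. We first show that, for a large enough $C_0$,
$$p_k\le2^k\,p_{\lfloor k/2\rfloor}\,\gamma_k^{\,k-\lfloor k/2\rfloor}.\tag{10}$$
Let $x=n/k$ and $M=\lfloor k/(A\log(e+x))\rfloor$, where $A$ is a large constant chosen below. If $M=0$, then $\gamma_k\ge1$ provided $C_0^2\ge A$, and (10) is trivial.

Otherwise take $L=\max\{1,\lceil\log_2(n/M)\rceil\}$, so that the cells cover $\{1,\dots,n\}$. Since $n/M\le2Ax\log(e+x)$, we have $L\le C\log A\,\log(e+x)$. Fix $A$ so large that this implies $4ML\le k/2$. Lemma 2 then gives $\Pr(\Gamma(f))\le\gamma_k$ for all $f$, if $C_0$ is large.

Suppose that all $k$ walks are leaders. For each cell choose a walk maximizing $S_I^-$, and enlarge the chosen set to a set $\mathcal J$ of exactly $\lfloor k/2\rfloor$ walks. These walks are all leaders among themselves. Let $f_I$ be the maximum of $S_I^-$ over $\mathcal J$.

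Every other walk has $S_I^-\le f_I$ for all $I$. It also has $S_I^+>f_I$ in a cell where it leads. It therefore belongs to $\Gamma(f)$. For a fixed $\mathcal J$, the other walks are independent of each other and of the walks in $\mathcal J$. A union bound over $\mathcal J$ proves (10).

Iterate (10) along $k_0=k$, $k_{i+1}=\lfloor k_i/2\rfloor$. By (2), $\gamma_{k_i}\le\gamma_k(k/j)^{3/2}$ for $k_{i+1}<j\le k_i$. Hence
$$p_k\le4^k\gamma_k^k\,(k^k/k!)^{3/2}\le(4e^{3/2}\gamma_k)^k.\qquad\square$$

## 5 Rate of convergence

For a law on $\mathbb R^n$, let $F$ be its CDF, $\hat F$ the empirical CDF of $N$ independent observations, and $\|\cdot\|$ the supremum norm. An *orthant* is a set $\{x:x_t\le g_t\text{ for all }t\}$, where infinite thresholds are allowed.

### 5.1 Upper bound

The next lemma combines standard tools: Pajor's lemma [8], Dudley's sampling argument [9], and chaining [10].

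**Lemma 3** (From leaders to CDFs). *For any law on $\mathbb R^n$ with leader probabilities $p_k$, put $H(\varepsilon)=\max_{0\le k\le N}\log\big((2/\varepsilon)^kp_k\big)$. For every $\varepsilon_0\in\{1,\frac12,\frac14,\dots\}$,*
$$\mathbb E\|\hat F-F\|\le C\varepsilon_0+C\sum_{\varepsilon=1,\frac12,\dots,\varepsilon_0}\sqrt{\frac{\varepsilon(1+H(\varepsilon))}N}.\tag{11}$$

*Proof.* Let $\Pi_m$ be the number of subsets that orthants cut out of $m\le N$ observations. Pajor's lemma states that a finite set system shatters at least as many sets as it has members. Here a set is *shattered* if each of its subsets can be cut out. In a set shattered by orthants every point is a leader, since some orthant contains all the other points and excludes it. Thus
$$\mathbb E\Pi_m\le\sum_{k\le m}\frac{m^k}{k!}p_k\le e^{H(\varepsilon)+\varepsilon m/2}.$$

Let $\mathcal N=\mathcal N(\varepsilon)$ be the largest size of a family of orthants any two of which differ on more than $\varepsilon N$ observations. For $z>0$, choose a uniformly random subsample of size $m=\min\{N,\lceil z/\varepsilon\rceil\}$, without replacement. Two distinct members of the family agree on it with probability at most $e^{-z}$.

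If $\mathcal N\ge e^z$, the expected number of agreeing ordered pairs, including identical pairs, is at most $2\mathcal N^2e^{-z}$. By the Cauchy–Schwarz and Jensen inequalities, the expected number of subsets cut out of the subsample is then at least $e^z/2$. The subsample is itself an independent sample from the law. Hence
$$\Pr(\log\mathcal N\ge z)\le2e^{-z}\,\mathbb E\Pi_m\le2e^{H(\varepsilon)+(1-z)/2},$$
and so $\mathbb E\log\mathcal N(\varepsilon)\le2H(\varepsilon)+C$.

By symmetrization, $\mathbb E\|\hat F-F\|\le2\,\mathbb E\sup_A|N^{-1}\sum_i\sigma_i1_A(x_i)|$, where the $\sigma_i$ are independent uniform signs. Approximate $A$ by members of the above families at the scales $1,\frac12,\dots,\varepsilon_0$. The first family has one member, which contributes at most $N^{-1/2}$. The last approximation has error at most $\varepsilon_0$. Between the scales $2\varepsilon$ and $\varepsilon$ there are at most $\mathcal N(\varepsilon)^2$ differences, each supported on at most $3\varepsilon N$ observations. Given the sample, their expected maximal contribution is at most $C\sqrt{\varepsilon(1+\log\mathcal N(\varepsilon))/N}$. Summing and applying Jensen's inequality gives (11). $\square$

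**Theorem 3** (Distribution-free rate). *For the first $n$ positions of every random walk, and all $n,N\ge1$,*
$$\mathbb E\|\hat F-F\|\le C\,r(n,N).$$
*The same holds for every law with density at most $K$ with respect to such a law, with $C$ depending only on $K$.*

*Proof.* A density bound multiplies $p_k$ by at most $K^k$, which only changes the constant in Theorem 2. We treat both cases together.

Put $\kappa=\Lambda(n\varepsilon^2)/\varepsilon^2$. By (2), $\Lambda(n/k)\le\Lambda(n\varepsilon^2)\max\{1,\kappa/k\}^2$. Therefore
$$H(\varepsilon)\le\sup_{k>0}\frac k2\log\Big(C\frac\kappa k\max\{1,\kappa/k\}^2\Big)\le C\,\frac{\Lambda(n\varepsilon^2)}{\varepsilon^2}.\tag{12}$$
By (12) and the first inequality in (2), the sum in (11) is at most
$$C\sqrt{\Lambda(n\varepsilon_0^2)/(N\varepsilon_0)}.\tag{13}$$
Let $x=n/N^{2/3}$. If $\Lambda(x)\le N$, choose $\varepsilon_0$ within a factor two below $(\Lambda(x)/N)^{1/3}$. Then $\Lambda(n\varepsilon_0^2)\le\Lambda(x\Lambda(x)^{2/3})\le C\Lambda(x)$, and (11) is at most $C\varepsilon_0$. Together with $\|\hat F-F\|\le1$, this gives the first two bounds in (1).

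For the third, let $\varepsilon_0\to0$. By (13), the scales $\varepsilon\ge n^{-1/2}$ contribute at most $Cn^{1/4}/\sqrt N$. For $\varepsilon<n^{-1/2}$, we use $p_k=0$ for $k>n$, and $\Lambda(n/k)\le C(n/k)^2$ for $k\le n$, to get
$$H(\varepsilon)\le\max_{1\le k\le n}\frac k2\log\frac{C(n/k)^3}{n\varepsilon^2}\le Cn\log\frac e{n\varepsilon^2}.$$
These scales also contribute at most $Cn^{1/4}/\sqrt N$. $\square$

By the bounded differences inequality [10], $\|\hat F-F\|$ exceeds $Cr(n,N)+z$ with probability at most $e^{-2Nz^2}$. For entire spike trains only the mean count matters.

**Corollary 1** (Renewal spike trains). *If $P$ is renewal with mean count at most $\lambda$, where $0<\lambda<\infty$, then*
$$\mathbb E\,d(\hat P,P)\le C(\Lambda(\lambda)/N)^{1/3}.$$

*Proof.* Take $n=\lceil\lambda N^{2/3}\rceil$. If $t_i<\infty$ for some $i>n$, then $A_t$ requires more than $n$ spikes. By Markov's inequality, these events contribute at most $2N^{-2/3}$ to the expected supremum. Every other $A_t$ is a monotone limit of orthants in $(S_1,\dots,S_n)$, because $\varphi$ is nondecreasing. Apply Theorem 3, noting that $n/N^{2/3}\le\lambda+1$. $\square$

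The same argument applies in continuous time.

**Corollary 2** (Lévy processes). *For every real Lévy process $X$ and every $b>1$, the empirical probabilities of the events $\{X\le f\text{ on }[1,b)\}$, over all right-continuous $f$, have expected uniform error at most $C(\Lambda(b)/N)^{1/3}$.*

*Proof.* Let $m>N$ be a power of two, and consider the walk $X_{t/m}$ at the times $m\le t<bm$. For $k\le N$, the proof of Theorem 2 needs only the windows meeting these times. There are at most $L=\lceil\log_2b\rceil+1$ of them. Taking $M=\lfloor k/(4L)\rfloor$ gives (10) with $\gamma_k=C_0\sqrt{\Lambda(b)/k}$. Hence $H(\varepsilon)\le C\Lambda(b)/\varepsilon^2$, and (11) gives the stated bound on this grid. The grid suprema increase with $m$, and by right-continuity their limit dominates the required supremum. $\square$

### 5.2 Lower bound

The *Gaussian walk* has $S_1,\xi_2,\xi_3,\dots$ independent and standard normal. For integers $M,L\ge1$, consider the grid of $ML$ times
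$$\mathcal G=\{2^\ell i:\ M\le i<2M,\ 0\le\ell<L\}.$$

**Lemma 4** (Single crossings). *There is $u=u(L)>1$, with $c\log(eL)\le u^2\le C\log(eL)$, such that the following holds for the Gaussian walk whenever $M\ge u^2$. For $t\in\mathcal G$, let $G_t$ be the event that $t$ is the only $s\in\mathcal G$ with $S_s>u\sqrt s$. Then*
$$\Pr(G_t)\ge w:=cu/(LM^{3/2}).$$

*Proof.* We can write $S_t/\sqrt t=U_{\log t}$, where $U$ is the stationary Ornstein–Uhlenbeck process with generator $\frac12(\partial^2-x\partial)$. In logarithmic time, the grid has length at most $L$ and spacings between $1/(2M)$ and $1/M$.

The nonnegative function
$$g(x)=2\int_0^xe^{y^2/2}\int_0^ye^{-z^2/2}\,dz\,dy$$
is mapped to $1$ by the generator. Define $u>1$ by $g(u)=2L$. Then $e^{u^2/2}/u$ is of order $L$, which gives the bounds on $u^2$. By optional stopping, $U$ started at $0$ reaches $u$ within time $L$ with probability at most $L/g(u)=1/2$.

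Put $\eta=M^{-1/2}\le1/u$. Started at $u-\eta$, the process reaches $0$ before $u$ with probability
$$\int_{u-\eta}^ue^{x^2/2}dx\Big/\int_0^ue^{x^2/2}dx\ge cu\eta.$$
By monotonicity, from any point at most $u-\eta$ it therefore stays below $u$ for time $L$ with probability at least $cu\eta$.

Now $U_{\log t}\in(u,u+\eta]$ has probability at least $c\eta/(uL)$. Given such a value, the next grid value is normal with mean at most $u+\eta$ and variance at least $c\eta^2$. It is thus at most $u-\eta$ with probability at least $c$. So there is no later crossing with probability at least $cu\eta$. The past is conditionally independent of the future and obeys the same bound, by reversibility. Multiplying the three bounds proves the lemma. $\square$

To turn the Gaussian walk into a spike train, clip $S_1$ and each step to $[-a/(4n),a/(4n)]$, add $a$ to each, and record before time $(n+\frac12)a$. The result is a renewal process with exactly $n$ spikes. As $a\to\infty$, we have $T_i=S_i+ia$ for all $i\le n$ with probability tending to one. This holds uniformly over laws with density at most $2$ with respect to the Gaussian walk. Translations preserve orthants, so the lower bounds below pass to spike trains.

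**Theorem 4** (Optimality of the rate). *Let $n,N\ge1$, and let $P_0$ be the law of the first $n$ positions of the Gaussian walk.*

*(a) Under $P_0$, $\mathbb E\|\hat F-F\|\ge c\,r(n,N)$.*

*(b) Every estimator of $F$ has expected uniform error at least $c\,r(n,N)$ under some law with density at most $2$ with respect to $P_0$.*

*Both statements also hold for a suitable renewal process $P_0$ with exactly $n$ spikes.*

*Proof.* The sign of $S_1$ gives the usual binomial lower bound $c/\sqrt N$ in both parts. We may therefore assume that $n$ exceeds a large constant.

Suppose that $M\ge u^2$ and $2^LM\le n$. We first prove both lower bounds with $r(n,N)$ replaced by
$$MLw\min\{1,(Nw)^{-1/2}\}\ \ge\ c\min\Big\{\frac u{\sqrt M},\Big(\frac{uL\sqrt M}N\Big)^{1/2}\Big\}.\tag{14}$$
For $J\subset\mathcal G$, let $A_J=\{x:x_t\le u\sqrt t\text{ for all }t\in\mathcal G\setminus J\}$. This orthant contains $G_t$ when $t\in J$, and is disjoint from $G_t$ otherwise.

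For (a), take independent uniform signs $\sigma_i$, and put $W_t=\sum_i\sigma_i1_{G_t}(x_i)$ and $J=\{t:W_t>0\}$. Given the sample, the signs of observations outside $\bigcup_tG_t$ are independent of $J$. Hence
$$\mathbb E\sum_i\sigma_i1_{A_J}(x_i)=\tfrac12\sum_t\mathbb E|W_t|\ge cML\min\{Nw,\sqrt{Nw}\},$$
where we used $\mathbb E|W|\ge(\mathbb EW^2)^{3/2}(\mathbb EW^4)^{-1/2}$. By desymmetrization, the left side is at most $2N\,\mathbb E\|\hat F-F\|+\sqrt N$. The binomial lower bound absorbs the last term.

For (b), choose a subset of each $G_t$ of probability exactly $w$, and arrange these subsets in $\lfloor ML/2\rfloor$ pairs. Let $s=\frac12\min\{1,(Nw)^{-1/2}\}$. For a sign vector $\theta$, use the densities $1+s\theta_i$ and $1-s\theta_i$ on the two sets of pair $i$, and $1$ elsewhere. The orthants $A_J$ show that $\|F_\theta-F_{\theta'}\|$ is at least $2sw$ times the Hamming distance. At Hamming distance one, the samples have Kullback–Leibler divergence at most $16Nws^2\le4$. Assouad's lemma [11] gives the lower bound $cMLsw$.

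It remains to choose $M$, with $L=\lfloor\log_2(n/M)\rfloor$. If $N\ge n^{3/2}$, take $M=\lfloor n/2\rfloor$. Then $L=1$, and (14) is at least $cn^{1/4}/\sqrt N$.

Otherwise let $x=n/N^{2/3}>1$, $r_0=\min\{1,(\Lambda(x)/N)^{1/3}\}$ and $u_0^2=\log\log(e^e+x)$. Take
$$M=\min\{\lfloor n/2\rfloor,\lceil Au_0^2/r_0^2\rceil\}$$
with a constant $A\ge1$. Note that $x\le nr_0^2\le x\Lambda(x)^{2/3}$. The upper inequality gives $u^2\le Cu_0^2$ independently of $A$, so we can fix $A$ to ensure $M\ge u^2$. The lower inequality then gives $L\ge c\log(e+x)$ and $u\ge cu_0$, and shows that $M$ is of order $u_0^2/r_0^2$. Thus $u/\sqrt M\ge cr_0$, and
$$uL\sqrt M/N\ge c\Lambda(x)/(Nr_0)\ge cr_0^2.$$
So (14) is at least $cr_0\ge c\,r(n,N)$. $\square$

## 6 Optimal number of trials for hypothesis testing

Take $2N$ independent trials from each of $P$ and $Q$. Split each sample in half, with empirical measures $\hat P_1,\hat P_2,\hat Q_1,\hat Q_2$. For a level $\alpha\in(0,1)$, put $z=\sqrt{\log(3/\alpha)/N}$, and reject $P=Q$ when
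$$d(\hat P_1,\hat Q_1)>\min\{d(\hat P_1,\hat P_2),\,d(\hat Q_1,\hat Q_2)\}+2z.\tag{15}$$
The test involves no model and no unknown constant.

**Theorem 5** (Level and power). *The test (15) has level at most $\alpha$ for all point processes. Suppose that at least one of $P,Q$ is renewal with mean count at most $\lambda$, and that $d(P,Q)\ge\varepsilon>0$. Then the power is at least $1-\alpha$ whenever*
$$N\ge C\left(\frac{\Lambda(\lambda)}{\varepsilon^3}+\frac{\log(3/\alpha)}{\varepsilon^2}\right).$$

*Proof.* Each distance in (15) depends on $2N$ trials and changes by at most $1/N$ when one trial changes. It therefore deviates from its mean by more than $z$, in a given direction, with probability at most $e^{-Nz^2}=\alpha/3$. If $P=Q$, the three means coincide, which proves the level.

For the power, say that $P$ is renewal. Jensen's inequality gives $\mathbb E\,d(\hat P_1,\hat Q_1)\ge\varepsilon$. Corollary 1 gives $\mathbb E\,d(\hat P_1,\hat P_2)\le C(\Lambda(\lambda)/N)^{1/3}$. For the stated $N$, these means differ by more than $4z$, and the same deviation bound completes the proof. $\square$

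The dependence on $\lambda$ cannot be improved by any test. We hide the change in an interaction between early and late spikes, and use a second moment calculation of the kind familiar from planted partition models [12].

**Theorem 6** (Necessary number of trials). *There are $\varepsilon_0,c>0$ such that, for every sufficiently large $n$, some renewal process $P$ with exactly $n$ spikes has the following property. Every test of $Q=P$ against $d(P,Q)\ge\varepsilon_0$ from $N\le c\Lambda(n)$ trials of $Q$ has type-I error plus worst-case type-II error at least $1/2$, even if $P$ is known.*

*Proof.* We work with the Gaussian walk. Take $L=3\lfloor(\log_2n)/6\rfloor$ and $M=2\lceil u^2\rceil$ in Lemma 4, so that $2^LM\le n$. Let $\mathcal G_1$ and $\mathcal G_2$ be the first and last thirds of $\mathcal G$. Each has $k=ML/3$ times. Here $k$ is even, $k\ge c\Lambda(n)$ and $kw\ge c$.

For $s\in\mathcal G_1$ and $t\in\mathcal G_2$, consider the event that $s$ is the only crossing in $\mathcal G_1$, and the event that $t$ is the only crossing in $\mathcal G_2$. Each has probability at least $w$. By the Markov property, they depend on each other only through the standardized positions at $\max\mathcal G_1$ and $\min\mathcal G_2$, whose correlation is at most $2^{-L/6}$.

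For large $L$, the joint density of these two positions on $[-L,L]^2$ is at least half the product of the marginal densities. Each marginal puts mass at most $w/2$ outside $[-L,L]$. The intersection of the two events therefore contains a set $E_{st}$ of probability exactly $w'=w^2/8$. The sets $E_{st}$ are disjoint, so $c\le k^2w'\le1$.

Pair up the times within each $\mathcal G_i$, and let $\theta$ give opposite signs to the members of every pair. Let $Q_\theta$ have density $1+\theta_s\theta_t$ on $E_{st}$, and $1$ elsewhere. Consider the orthant that imposes $x_t\le u\sqrt t$ exactly at the times with negative sign. It contains $E_{st}$ if $\theta_s=\theta_t=1$, and misses $E_{st}$ otherwise. Hence its probabilities under $P$ and $Q_\theta$ differ by $k^2w'/4\ge2\varepsilon_0$, for a universal $\varepsilon_0>0$.

Average $Q_\theta^{\otimes N}$ over uniform $\theta$. If $W,W'$ are independent sums of $k/2$ uniform signs, the likelihood ratio of this mixture has second moment
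$$\mathbb E(1+4w'WW')^N\le\mathbb Ee^{4Nw'WW'}\le\big(1-(2Nw'k)^2\big)^{-1/2}.$$
The last step compares the moments of sign sums with Gaussian moments. For $N\le k/4$ the bound is at most $2/\sqrt3$. The mixture is then within total variation distance $1/4$ of $P^{\otimes N}$, which gives the claimed sum of errors. The clipping construction of section 5.2 does not increase total variation, and for large $a$ it keeps every separation above $\varepsilon_0$. $\square$

## 7 Conclusion

We have determined the worst-case error of the empirical joint CDF of renewal spike times, for every number of spikes and trials. We have also shown that, for a small fixed divergence, order $\log\lambda\log\log\lambda$ trials are sufficient, and in the worst case necessary, to distinguish a renewal process with mean count $\lambda$ from arbitrary alternatives.

The renewal assumption cannot be dropped from the error bound. In a precisely timed spike train whose $n$ spikes have independent continuous jitters in disjoint slots, the error is of order $\sqrt{n/N}$ for $N\ge n$ [3]. In this example, the smallest orthant containing the sample has expected probability $(N/(N+1))^n$. So a bound logarithmic in $n$ for all laws, such as the one stated in [13], cannot hold for the full supremum.

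Kernel divergences [14] also compare trains of different counts, but they require a choice of kernel. Rates for empirical point process laws in a Wasserstein distance are studied in [15]. Leadership among random walks has been studied through persistence exponents and lead changes [16, 17]. Theorem 2 concerns a different event, which is the analogue for orthants of random points being in convex position [18].

Our guarantees concern $d$, which can be smaller than the stratified $d_{KS}$. They also concern the full supremum in (3). Restricting the thresholds to the observed trains, as in the estimator of [1], can give a smaller value. The full statistic can be computed from the coordinatewise maxima of all subsets of the pooled sample, but we have no polynomial time algorithm. Finally, the dependence $\varepsilon^{-3}$ comes from an estimation rate that is sharp by Theorem 4, and it remains open whether it is necessary for testing.

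## References

[1] S. Seth, I. Park, A. J. Brockmeier, M. Semework, J. Choi, J. T. Francis, and J. C. Príncipe. A novel family of non-parametric cumulative based divergences for point processes. In *Advances in Neural Information Processing Systems 23*, pages 2119–2127, 2010.

[2] S. Heinrich, E. Novak, G. W. Wasilkowski, and H. Woźniakowski. The inverse of the star-discrepancy depends linearly on the dimension. *Acta Arithmetica*, 96:279–302, 2001.

[3] B. Doerr. A lower bound for the discrepancy of a random point set. *Journal of Complexity*, 30:16–20, 2014.

[4] J. Kuelbs and J. Zinn. Half-region depth for stochastic processes. arXiv:1401.5817, 2014.

[5] R. Barbieri, M. C. Quirk, L. M. Frank, M. A. Wilson, and E. N. Brown. Construction and analysis of non-Poisson stimulus-response models of neural spiking activity. *Journal of Neuroscience Methods*, 105:25–37, 2001.

[6] B. A. Rogozin. An estimate for concentration functions. *Theory of Probability and Its Applications*, 6:94–97, 1961.

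[7] D. M. Kane. The average sensitivity of an intersection of half spaces. In *Proceedings of the ACM Symposium on Theory of Computing*, 2014.

[8] A. Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.

[9] R. M. Dudley. Central limit theorems for empirical measures. *Annals of Probability*, 6:899–929, 1978.

[10] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[11] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[12] E. Mossel, J. Neeman, and A. Sly. Reconstruction and estimation in the planted partition model. *Probability Theory and Related Fields*, 162:431–461, 2015.

[13] M. Naaman. On the tight constant in the multivariate Dvoretzky–Kiefer–Wolfowitz inequality. *Statistics & Probability Letters*, 173:109088, 2021.

[14] I. M. Park, S. Seth, M. Rao, and J. C. Príncipe. Strictly positive-definite spike train kernels for point-process divergences. *Neural Computation*, 24:2223–2250, 2012.

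[15] D. Huang, T. Jiang, and H. Wang. Wasserstein convergence rates for empirical measures of point processes. arXiv:2604.23928, 2026.

[16] D. ben-Avraham, B. M. Johnson, C. A. Monaco, P. L. Krapivsky, and S. Redner. Ordering of random walks: the leader and the laggard. arXiv:cond-mat/0210501, 2002.

[17] E. Ben-Naim, P. L. Krapivsky, and J. Randon-Furling. Maxima of two random walks: universal statistics of lead changes. arXiv:1601.02051, 2016.

[18] P. Valtr. Probability that $n$ random points are in convex position. *Discrete & Computational Geometry*, 13:637–643, 1995.
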